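# ON THE NUMBER OF LIMITS NEEDED TO FIND THE VALUE OF A STOCHASTIC SEQUENCE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Random rewards $x_0,x_1,\dots$ with a known law are offered in turn, and one of them must be accepted without foresight. Let $v$ be the supremum of the expected rewards that can be obtained. If acceptance is compulsory by time $N$, the problem is solved by backward induction. For the unrestricted problem, assuming only that each $E(x_n^-)$ is finite, Chow and Robbins [1] proved the triple limit theorem

$$v=\lim_{b\to\infty}\lim_{a\to\infty}\lim_{N\to\infty}v^N(a,b),\tag{1}$$

where $v^N(a,b)$ is the value with horizon $N$ and rewards cut off at $-a$ and $b$. They also showed that the cutoff at $b$ is unnecessary if $E(\sup_n x_n^+)<\infty$. When exactly is it unnecessary, and could some other use of finite horizon data yield $v$ with fewer limits?

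We answer both questions, keeping throughout the assumption that each reward has an integrable negative part. Let $p$ be the value of the problem whose rewards are the positive parts of the given ones.

(i) Without the cutoff at $b$, the remaining double limit equals $v$ if $p<\infty$, and equals $+\infty$ otherwise. Thus it is correct whenever it is finite. The same holds pointwise for the conditional values (theorem 2).

(ii) Suppose that the reward is a general function of $d$ successive stopping times. Then the value is a $(2d+1)$-fold limit of finite horizon quantities, and a $2d$-fold limit if $p<\infty$ (theorem 3). No formula valid for all problems in the respective class uses fewer limits (theorem 5). In particular, (1) cannot be replaced by any double limit, even for martingales whose value is known to be 0 or 1.

(iii) For independent rewards with $v<\infty$ there is a different double limit formula, which needs no condition on $p$ (theorem 6). Two limits are necessary for this class, and three are necessary if $v=\infty$ is admitted (theorem 7).

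Earlier work is discussed in the remarks at the end.

## 2. Definitions and known results

Fix a probability space with a filtration $\{\mathcal F_n\}_{n\ge0}$, and real $\mathcal F_n$-measurable random variables $x_n$ with $E(x_n^-)<\infty$. A *stopping variable* (s.v.) is an almost surely finite stopping time. Relations between random variables are meant almost surely. Let $C_n$ consist of the s.v.'s $t\ge n$ with $E(x_t^-)<\infty$, and put

$$\gamma_n=\operatorname*{ess\,sup}_{t\in C_n}E(x_t\mid\mathcal F_n),\qquad v_n=\sup_{t\in C_n}E(x_t),\qquad v=v_0 .$$

We call $\{\gamma_n\}$ the *envelope* of $\{x_n\}$. A superscript $N$ indicates the restriction $t\le N$. We take the following facts from [1].

**(I)** (Lemma 1 and theorem 1.) We have $\gamma_n=\max(x_n,E(\gamma_{n+1}\mid\mathcal F_n))$, and $\int_A\gamma_n=\sup_{t\in C_n}\int_Ax_t$ for $A\in\mathcal F_n$. The $\gamma_n^N$ obey the same recursion, starting from $\gamma_N^N=x_N$.

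**(II)** (Theorem 3.) If the $x_n$ are bounded below by a constant, then $\gamma_n^N\uparrow\gamma_n$ and $v^N\uparrow v$.

**(III)** (Lemma 8.) If $v<\infty$ and $\epsilon>0$, then $x_n\ge\gamma_n-\epsilon$ for infinitely many $n$.

**(IV)** (Corollary 2 of theorem 5.) The envelope of $\{\min(x_n,b)\}$ increases to $\{\gamma_n\}$ as $b\to\infty$.

The cutoffs $a,b$ will be nonnegative integers. Write $\gamma_n(a)$ for the envelope of $\max(x_n,-a)$ and $\gamma_n(a,b)$ for that of $\min(\max(x_n,-a),b)$, and similarly for values. Set

$$\pi_n=\gamma_n(0),\qquad p=E(\pi_0)=\sup_tE(x_t^+).$$

Since $\{\pi_n\}$ is a nonnegative supermartingale, $E(\pi_s)\le p$ for every s.v. $s$. Also

$$\max(\gamma_n,\pi_n-a)\le\gamma_n(a)\le\pi_n .\tag{2}$$

## 3. A comparison theorem

The recursion in (I) generally has many solutions. The following theorem singles out the envelope.

**Theorem 1.** *Suppose $p<\infty$. Then $\{\gamma_n\}$ is the largest adapted sequence $\{\alpha_n\}$ of integrable random variables such that*

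(a) $\alpha_n\le\max(x_n,E(\alpha_{n+1}\mid\mathcal F_n))$ *for all $n$;*

(b) $\alpha_n\le\pi_n$ *for all $n$;*

(c) $\liminf_n\alpha_n\le\limsup_nx_n$.

**Proof.** The envelope is integrable and has these properties, by (I), (III), and $x_n\le\gamma_n\le\pi_n$.

Let $\{\alpha_n\}$ be any such sequence. Fix $n$ and $\epsilon>0$, and let $s$ be the first $m\ge n$ with $x_m\ge\alpha_m-\epsilon$, or $\infty$ if there is none. By (a), $\{\alpha_{\min(s,m)}\}_{m\ge n}$ is a submartingale. By (b), its positive parts have expectations at most $p$. It therefore converges to an integrable limit. On $[s=\infty]$ the $\alpha_m$ have a finite limit which is at least $\limsup x_m+\epsilon$, so (c) gives $P[s=\infty]=0$. Hence $\alpha_s$ is integrable, $s\in C_n$, and

$$\delta_N=\int_{[s>N]}(x_s^-+\pi_s)\to0 .$$

Let $A\in\mathcal F_n$, $N\ge n$, and $A_N=A\cap[s>N]$. The submartingale property and (b) give

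$$\int_A\alpha_n\le\epsilon+\int_{A\setminus A_N}x_s+\int_{A_N}\pi_N .\tag{3}$$

For any s.v. $t\ge N$ define

$$\tau=\begin{cases}t&\text{if }t<s\text{ and }x_t>0,\\ s&\text{otherwise.}\end{cases}$$

Then $\tau$ is a s.v. with $x_\tau^-\le x_s^-$, so $\tau\in C_n$. Moreover $\tau=s$ on $[s\le N]$. In both cases of the definition,

$$x_t^+\le x_\tau+x_s^-+x_t^+I_{[t\ge s]} .$$

By (I), applied to the positive parts,

$$\int_{[N<s\le t]}x_t^+\le\sum_{m>N}\int_{[s=m]}x^+_{\max(t,m)}\le\int_{[s>N]}\pi_s .$$

It follows that

$$\int_{A\setminus A_N}x_s+\int_{A_N}x_t^+\le\int_Ax_\tau+\delta_N\le\int_A\gamma_n+\delta_N .$$

The supremum over $t$ of the second integral on the left is $\int_{A_N}\pi_N$. Thus (3) yields $\int_A\alpha_n\le\int_A\gamma_n+\epsilon+\delta_N$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

## 4. The double limit theorem

**Theorem 2.** *For every sequence as in section 2 and every $n$,*

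$$\lim_{a\to\infty}\lim_{N\to\infty}\gamma_n^N(a)=\begin{cases}\gamma_n&\text{on }[\pi_n<\infty],\\ +\infty&\text{on }[\pi_n=\infty].\end{cases}\tag{4}$$

*Likewise, $\lim_a\lim_Nv^N(a)$ equals $v$ if $p<\infty$, and $+\infty$ if $p=\infty$.*

**Proof.** By (II), the left side of (4) is the decreasing limit $\alpha_n=\lim_a\gamma_n(a)$. The two assertions about $+\infty$ follow from (2).

Suppose $p<\infty$. By (2), $\gamma_n\le\alpha_n\le\pi_n$. Dominated convergence in the recursion for $\gamma_n(a)$ gives condition (a) of theorem 1. By (III), for each $a$,

$$\liminf_n\alpha_n\le\liminf_n\gamma_n(a)\le\max(\limsup_nx_n,-a).$$

Letting $a\to\infty$ gives condition (c). Hence $\alpha_n=\gamma_n$, and $v(a)\to v$ by dominated convergence.

In general, fix $n,k$ and put $A=[\pi_n\le k]$. Replacing $\{x_m\}_{m\ge n}$ by $\{I_Ax_m\}_{m\ge n}$ multiplies $\gamma_n$, $\gamma_n(a)$, and $\pi_n$ by $I_A$. For the new sequence $p\le k$. Thus $\alpha_n=\gamma_n$ on $A$, and we let $k\to\infty$. ∎

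Applying (4) to $\min(x_n,b)$ and then using (IV) recovers the triple limit theorem. We also learn exactly when the order of its cutoffs matters.

**Corollary.** *On $[\pi_n<\infty]\cup[\gamma_n=\infty]$, we have $\gamma_n(a,b)\to\gamma_n$ as $a,b\to\infty$ in any manner. On the complementary event,*

$$\lim_b\lim_a\gamma_n(a,b)=\gamma_n<\infty=\lim_a\lim_b\gamma_n(a,b).$$

**Proof.** The variable $\gamma_n(a,b)$ lies between the envelope of $\min(x_n,b)$ and $\gamma_n(a)$. By (IV) it increases to $\gamma_n(a)$ as $b\to\infty$. Now use (IV) and (4). ∎

## 5. Several stops

Fix $d\ge1$. An *index of length $j$* is a string of integers $\mathbf n=(n_1,\dots,n_j)$ with $0\le n_1\le\dots\le n_j$. We put $n_0=0$ and allow the empty index. A *rule of length $j$* is a string $\mathbf t$ of s.v.'s $t_1\le\dots\le t_j$, and we put $t_0=0$.

A *$d$-stop problem* $x$ assigns to each index of length $d$ a real $\mathcal F_{n_d}$-measurable reward $x_{\mathbf n}$ with $E(x_{\mathbf n}^-)<\infty$. Its value $v=v(x)$ is the supremum of $E(x_{\mathbf t})$ over rules of length $d$ with $E(x_{\mathbf t}^-)<\infty$. Again put $p=v(x^+)$.

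Suppose $p<\infty$. For indices of length $d$ let $y_{\mathbf n}=x_{\mathbf n}$ and $q_{\mathbf n}=x_{\mathbf n}^+$. For length $j<d$, let $y_{\mathbf n}$ and $q_{\mathbf n}$ be the envelopes at time $n_j$ of $\{y_{\mathbf n,m}\}_{m\ge n_j}$ and $\{q_{\mathbf n,m}\}_{m\ge n_j}$.

**Lemma 1.** *If $p<\infty$, then all $y_{\mathbf n}$ and $q_{\mathbf n}$ are integrable and $y_{\mathbf n}^+\le q_{\mathbf n}$. For each $j\le d$, the suprema of $E(y_{\mathbf t})$ and $E(q_{\mathbf t})$ over rules of length $j$ are $v$ and $p$.*

**Proof.** This holds for length $d$. Assume it for length $j+1$. For $\mathbf n$ of length $j$ we have $y_{\mathbf n,n_j}\le y_{\mathbf n}\le q_{\mathbf n}$, $q_{\mathbf n}\ge0$, and $E(q_{\mathbf n})\le p$ by (I). This proves the first assertion.

Fix a rule $\mathbf t$ of length $j$. On each event $[\mathbf t=\mathbf n]\in\mathcal F_{n_j}$, use (I) to choose a further stop which attains the integral of $q_{\mathbf n}$ to within $\epsilon_{\mathbf n}$, where $\sum\epsilon_{\mathbf n}$ is arbitrarily small. These choices combine into one s.v. $t\ge t_j$. Conversely, any s.v. $t\ge t_j$ agrees on that event with $\max(t,n_j)$, to which (I) applies. Summing over $\mathbf n$ gives

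$$E(q_{\mathbf t})=\sup_{t\ge t_j}E(q_{\mathbf t,t})\le p .$$

Hence $E(y_{\mathbf t})$ exists, and the same argument gives $E(y_{\mathbf t})=\sup_{t\ge t_j}E(y_{\mathbf t,t})$. Take suprema over $\mathbf t$. ∎

Given integers $a_1,N_1,\dots,a_d,N_d\ge0$, put $Y_{\mathbf n}=x_{\mathbf n}$ for length $d$. For length $j<d$ put

$$Y_{\mathbf n}=\operatorname*{ess\,sup}_{n_j\le t\le n_j+N_{j+1}}E\big(\max(Y_{\mathbf n,t},-a_{j+1})\mid\mathcal F_{n_j}\big).\tag{5}$$

Let $V(x)=E(Y_\emptyset)$. This number is found by finitely many steps of backward induction from the rewards with $n_d\le N_1+\dots+N_d$.

**Theorem 3.** *For a $d$-stop problem with $p<\infty$,*

$$v=\lim_{a_1}\lim_{N_1}\cdots\lim_{a_d}\lim_{N_d}V(x).\tag{6}$$

*For every $d$-stop problem,*

$$v=\lim_b\lim_{a_1}\lim_{N_1}\cdots\lim_{a_d}\lim_{N_d}V(\min(x,b)).\tag{7}$$

**Proof.** Let $p<\infty$. For $\mathbf n$ of length $j$, and all choices of the parameters,

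$$x_{\mathbf n,n_j,\dots,n_j}\le Y_{\mathbf n}\le q_{\mathbf n}.\tag{8}$$

We show by downward induction on $j$ that the iterated limit of $Y_{\mathbf n}$ in $a_{j+1},N_{j+1},\dots,a_d,N_d$ exists and equals $y_{\mathbf n}$.

The right side of (5) is formed by finitely many maxima and conditional expectations. By (8) and dominated convergence, the limits in $N_d,a_d,\dots,N_{j+2},a_{j+2}$ pass through it one after another. Their effect is to replace $Y_{\mathbf n,t}$ by $y_{\mathbf n,t}$. Since $\sup_tE(y_{\mathbf n,t}^+)\le p$, theorem 2 shows that the two remaining limits give $y_{\mathbf n}$.

Taking expectations at the empty index, and using (8) and lemma 1, proves (6). Finally, (6) applies to $\min(x,b)$. Monotone convergence for each rule with $E(x_{\mathbf t}^-)<\infty$ gives $v(\min(x,b))\uparrow v$, and (7) follows. ∎

## 6. Some lemmas

Let $\mathcal K$ be a class of $d$-stop problems. Call $F:\mathcal K\to[-\infty,\infty]$ *finitely determined* if for each $x\in\mathcal K$ there is an $N$ with the following property: $F(x')=F(x)$ whenever $x'\in\mathcal K$ is defined on the same filtered probability space and $x'_{\mathbf n}=x_{\mathbf n}$ for $n_d\le N$. No computability or continuity is required, and $N$ may depend on $x$.

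We say that *$r$ limits suffice for $\mathcal K$* if there are finitely determined functions $F_{k_1,\dots,k_r}$ such that

$$v(x)=\lim_{k_1\to\infty}\cdots\lim_{k_r\to\infty}F_{k_1,\dots,k_r}(x)\qquad(x\in\mathcal K),$$

all the limits existing in $[-\infty,\infty]$.

Let $Z$ be the space of sequences $z=(z_0,z_1,\dots)$ of nonnegative integers, with the product topology. Let $\Sigma_1$ be the class of its open sets, $\Pi_r$ the complements of $\Sigma_r$ sets, and $\Sigma_{r+1}$ the countable unions of $\Pi_r$ sets. These classes are closed under finite unions and intersections, and $\Sigma_r\cup\Pi_r\subset\Sigma_{r+1}\cap\Pi_{r+1}$. Neither of $\Sigma_r,\Pi_r$ contains the other [10, section 22].

A *family* is a collection $\{x^z:z\in Z\}$ of $d$-stop problems on one filtered probability space, such that $x^z_{\mathbf n}$ depends on $z$ only through $z_0,\dots,z_{n_d}$.

**Lemma 2.** *If $r$ limits suffice for a class containing the family $\{x^z\}$, then $\{z:v(x^z)>c\}$ and $\{z:v(x^z)<c\}$ belong to $\Sigma_{r+1}$ for every real $c$.*

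**Proof.** If $F$ is finitely determined, then $z\mapsto F(x^z)$ is locally constant, so the corresponding sets are open. If $f_k\to f$ pointwise, then

$$\{f>c\}=\bigcup_{i,j\ge1}\bigcap_{k\ge j}\{f_k\ge c+1/i\},$$

and similarly for $\{f<c\}$. Induct on $r$. ∎

**Lemma 3.** *Let $r\ge2$.*

(a) *Every $\Sigma_{r+1}$ set is a countable disjoint union of $\Pi_r$ sets.*

(b) *If $f:Z\to[0,\infty]$ and $\{f>c\}\in\Sigma_{r+1}$ for all $c$, then $f=\sum_{k\ge1}w_kI_{G_k}$ with $0\le w_k<\infty$ and $G_k\in\Pi_r$.*

**Proof.** (a) A $\Sigma_r$ set is a union of sets $R_i\in\Pi_{r-1}$, and hence the disjoint union of the $\Pi_r$ sets $R_i\setminus\bigcup_{j<i}R_j$. Next, a union of sets $H_i\in\Pi_r$ is the disjoint union of the sets $H_i\cap Q_i$, where $Q_i=Z\setminus\bigcup_{j<i}H_j\in\Sigma_r$. Split each $Q_i$ as just described.

(b) Decomposing $\{f>c\}$ for positive rational $c$, we can write $f=\sup_ic_iI_{H_i}$ with $c_i>0$ and $H_i\in\Pi_r$. Put $f_0=0$ and $f_m=\max_{1\le i\le m}c_iI_{H_i}$. Then $f=\sum_m(f_m-f_{m-1})$. Each term is nonnegative and takes finitely many values. Its level sets are Boolean combinations of $H_1,\dots,H_m$, and so belong to $\Sigma_{r+1}$. Apply (a) to them. ∎

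Our examples will use fair coin tossing. Let $\xi_1,\xi_2,\dots$ be the coordinates of $\{-1,1\}^{\infty}$, let $\mathcal F_n$ be generated by the first $n$ of them, and let $\theta$ be the shift. Let $K$ be the first $m$ with $\xi_m=1$. Both $[K=m]$ and $[K>m]$ are atoms of $\mathcal F_m$ of probability $2^{-m}$.

Conditionally on an atom of $\mathcal F_m$, the shifted tosses are again fair and independent. On that atom, the rules with $t_1\ge m$ are exactly those of the form $m+\mathbf t'\circ\theta^m$ for a rule $\mathbf t'$. Here a number is added to, or subtracted from, every entry of a string.

**Lemma 4.** *For each $G\in\Pi_{2d}$ there is a $d$-stop family $\{\ell^z\}$ on the coin tossing space such that*

(a) $\ell^z_{\mathbf n}\ge0$ *and* $\ell^z_{0,\dots,0}=1$;

(b) *if $z\in G$, then $\ell^z_{\mathbf t}=0$ for some rule $\mathbf t$;*

(c) *if $z\notin G$, then $E(\ell^z_{\mathbf t})\ge1$ for every rule $\mathbf t$.*

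*When $d=1$, each $\ell^z$ can be taken to be a martingale.*

**Proof.** Let $d=1$. Write $G=\bigcap_jU_j$ with open sets $Z=U_0\supset U_1\supset\cdots$. Let $\rho_n(z)$ be the largest $j\le n$ such that $U_j$ contains all sequences beginning with $z_0,\dots,z_n$. The sequence $\rho_n(z)$ is nondecreasing, and is unbounded exactly when $z\in G$. Let $e_m(z)$ be 1 if $\rho_m(z)>\rho_{m-1}(z)$ and 0 otherwise, and set

$$\ell^z_n=\prod_{m=1}^n(1+e_m(z)\xi_m).$$

If $z\in G$, this martingale reaches 0 almost surely. If $z\notin G$, it is bounded, so $E(\ell_t^z)=1$ for every s.v. $t$.

Assume the lemma for $d$, and let $G\in\Pi_{2d+2}$. Write

$$G=\bigcap_{j\ge1}\bigcup_{i\ge0}G_{j,i},\qquad G_{j,i}\in\Pi_{2d},$$

and let $\ell^{j,i}$ be the family belonging to $G_{j,i}$. We suppress $z$ in the notation. For an index $(m,\mathbf n)$ of length $d+1$ define

$$\ell_{m,\mathbf n}=\begin{cases}2^m&\text{on }[K>m],\\ 2^j\,\ell^{\,j,m-j}_{\mathbf n-m}\circ\theta^m&\text{on }[K=j],\ j\le m.\end{cases}$$

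This is a family satisfying (a).

If $z\in G$, choose $i(j)$ with $z\in G_{j,i(j)}$. Make the first stop at $K+i(K)$, and then follow the shifted rule supplied by (b) for $G_{K,i(K)}$. This proves (b).

If $z\notin G$, choose $j$ such that $z\notin G_{j,i}$ for all $i$. Consider any rule, with first stop $t$. If $t=m$ on the atom $[K>m]$ for some $m<j$, that atom contributes $2^{-m}2^m=1$ to the expectation. Otherwise $t\ge j$ on $[K=j]$. By induction, the conditional expectation on each atom of $\mathcal F_m$ contained in $[K=j,\,t=m]$ is then at least $2^j$. So $[K=j]$ contributes at least 1. This proves (c). ∎

## 7. The number of limits

We first determine which nonnegative functions occur as values.

**Theorem 4.** *A function $f:Z\to[0,\infty]$ has the form $f(z)=v(x^z)$ for a $d$-stop family if and only if $\{f>c\}\in\Sigma_{2d+1}$ for every real $c$. The family can be taken on the coin tossing space, and for $d=1$ it can be taken to consist of martingales.*

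**Proof.** For any family, $\{z:v(x^z)>c\}$ is the union over $b$ of the sets $\{z:v(\min(x^z,b))>c\}$. These belong to $\Sigma_{2d+1}$ by (6) and lemma 2.

Conversely, write $f=\sum_kw_kI_{G_k}$ by lemma 3, with $G_k\in\Pi_{2d}$. Let $\ell^k$ be the family of lemma 4 for $G_k$, and define

$$x_{\mathbf n}=\begin{cases}0&\text{on }[K>n_1],\\ 2^kw_k\,(1-\ell^k_{\mathbf n-k}\circ\theta^k)&\text{on }[K=k],\ k\le n_1.\end{cases}\tag{9}$$

For any rule, either $t_1<k$ throughout the atom $[K=k]$, or $t_1\ge k$ throughout it. In the first case the reward there is 0. In the second, parts (a) and (c) of lemma 4 apply. In both cases,

$$\int_{[K=k]}x_{\mathbf t}\le w_kI_{G_k}(z).$$

Summing gives $v(x^z)\le f(z)$.

To attain this bound, wait until time $K$. If $z\in G_K$, follow the shifted rule of lemma 4(b). Otherwise make all $d$ stops at once. The reward is nonnegative and has expectation $f(z)$. For $d=1$, (9) is a martingale because each $\ell^k$ is a martingale starting from 1. ∎

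**Theorem 5.** *Let $d\ge1$.*

(a) *For the class of $d$-stop problems with $p<\infty$, the least number of limits that suffices is $2d$. The same holds for the subclass with all rewards at most 1.*

(b) *For the class of all $d$-stop problems, the least number is $2d+1$.*

(c) *Let $0\le h(N)\to\infty$, and let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(0)=0$ and $\psi(u)/u\to0$ as $u\to\infty$. The least number is still $2d+1$ for the problems satisfying*

$$v\in\{0,1\},\qquad E\,\psi\big(\sup_{\mathbf n}x_{\mathbf n}^+\big)\le1,\qquad E\big(\max_{n_d\le N}x_{\mathbf n}^+\big)\le h(N)\ \text{ for all }N,\tag{10}$$

*with the supremum almost surely finite. For $d=1$ this remains true for the martingales satisfying (10).*

**Proof.** The upper bounds are given by theorem 3.

For (a), choose $G\in\Pi_{2d}\setminus\Sigma_{2d}$ and put $x^z=1-\ell^z$, with $\ell^z$ from lemma 4. Then $v(x^z)=I_G(z)$. If $2d-1$ limits sufficed, lemma 2 would give $G=\{z:v(x^z)>1/2\}\in\Sigma_{2d}$, a contradiction.

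It remains to prove (c), which implies (b). Choose $H\in\Sigma_{2d+1}\setminus\Pi_{2d+1}$. By lemma 3 it is a disjoint union of sets $H_1,H_2,\dots$ in $\Pi_{2d}$. Choose $1\le k_1<k_2<\cdots$ such that

$$2^{-k_i}\psi(2^{k_i})\le2^{-i},\qquad h(N)\ge i\quad\text{for }N\ge k_i .$$

In (9), take $w_{k_i}=1$ and $G_{k_i}=H_i$. For all other $k$ take $w_k=0$ and $G_k=\emptyset$. Then $v(x^z)=I_H(z)$. Since

$$x_{\mathbf n}^+\le2^Kw_KI_{[K\le n_d]},$$

all the conditions (10) hold. If $2d$ limits sufficed, lemma 2 would give $Z\setminus H=\{z:v(x^z)<1/2\}\in\Sigma_{2d+1}$, contrary to the choice of $H$. ∎

If $h$ were bounded, the last condition in (10) would imply $p<\infty$, and $2d$ limits would suffice. Thus allowing any divergent rate of growth, however slow, costs one more limit.

## 8. The independent case

Return to $d=1$. Let the $x_n$ be independent, with $\mathcal F_n$ generated by $x_0,\dots,x_n$, and put $\phi_n(u)=E\max(x_n,u)$. We need two more facts from [1].

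**(V)** (Corollary 2 of theorem 9.) We have $\gamma_n=\max(x_n,v_{n+1})$ and $v_n=\phi_n(v_{n+1})$.

**(VI)** (Lemma 5.) Let $\sigma$ be the first $n$ with $x_n=\gamma_n$, or $\infty$ if there is none. If $t\in C_0$, then $\min(t,\sigma)\in C_0$ and $E(x_{\min(t,\sigma)})\ge E(x_t)$.

Suppose $v<\infty$. Then the $x_n$ are integrable, and the $v_n$ are finite and nonincreasing. Put $v'=\lim_Nv^N\le v$.

The function $\Phi_N=\phi_0\circ\dots\circ\phi_N$ is convex and nondecreasing, with $\Phi_N(u)\ge u$ and $\Phi_N(-\infty)=v^N$. It therefore takes each value $c>v^N$ exactly once. For such $c$ put $c_0=c$ and $c_{n+1}=\Phi_n^{-1}(c)$ for $n\le N$. These numbers increase with $c$, and

$$c_n=\phi_n(c_{n+1})\ge c_{n+1}.\tag{11}$$

Let $t_c$ be the first $n$ with $x_n>c_{n+1}$. It is determined up to time $N$ when $c>v^N$, and completely, with $\infty$ as a possible value, when $c>v'$. Define

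$$S_N(c)=P[t_c>N],\qquad W_N(c)=E\big(\max_{n\le\min(t_c,N)}x_n^+\big).$$

Both are nondecreasing in $c$ and depend only on the laws of $x_0,\dots,x_N$. For $c>v'$, as $N\to\infty$, $S_N(c)$ decreases to a limit $S(c)$ and $W_N(c)$ increases to a limit $W(c)$.

**Lemma 5.** *Suppose $v<\infty$ and $c>v'$.*

(a) *If $S(c)=0$ and $W(c)<\infty$, then $c\le v$.*

(b) *If $c<v$, then $S(c)=0$ and $W(c)<\infty$.*

**Proof.** By (11), the sequence $\alpha_n=\max(x_n,c_{n+1})$ is a supermartingale with $E(\alpha_0)=c$. Stopped at $t_c$, it is a martingale.

(a) We have

$$c=\int_{[t_c\le N]}x_{t_c}+c_{N+1}S_N(c)\le\int_{[t_c\le N]}x_{t_c}+cS_N(c).$$

Here $t_c$ is a s.v. and $E(x_{t_c}^+)\le W(c)<\infty$. Letting $N\to\infty$ gives $E(x_{t_c})\ge c$. Hence $t_c\in C_0$ and $v\ge c$.

(b) Choose $t\in C_0$ with $E(x_t)>c$. By (VI) we may suppose $t\le\sigma$. Since $v<\infty$, $x_t$ is integrable. The supermartingale property of $\alpha_n$ gives

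$$c\ge\int_{[t\le N]}x_t+c_{N+1}P[t>N],$$

while (I) and (V) give

$$E(x_t)\le\int_{[t\le N]}x_t+v_{N+1}P[t>N].$$

Subtracting, we obtain for every $N$

$$0<E(x_t)-c\le(v_{N+1}-c_{N+1})P[t>N].\tag{12}$$

In particular $v_{n+1}>c_{n+1}$ for all $n$, and therefore

$$v_n-c_n=\phi_n(v_{n+1})-\phi_n(c_{n+1})\ge P[x_n\le c_{n+1}]\,(v_{n+1}-c_{n+1}).$$

Iteration gives $v-c\ge S_N(c)(v_{N+1}-c_{N+1})$. Together with (12), this yields

$$P[t_c>N]\le\kappa P[t>N],\qquad \kappa=\frac{v-c}{E(x_t)-c}\ge1 .\tag{13}$$

Hence $S(c)=0$.

Both $t$ and $t_c$ stop no later than the first reward exceeding $v$, because $v\ge v_{n+1}>c_{n+1}$. For $s=t$ and for $s=t_c$, independence thus gives

$$E(x_s-v)^+=\sum_nP[s\ge n]\,E(x_n-v)^+ .$$

By (13), $E(x_{t_c}-v)^+\le\kappa E(x_t-v)^+<\infty$. All rewards before $t_c$ are at most $c$, so $W(c)\le c^++E(x_{t_c}^+)<\infty$. ∎

**Theorem 6.** *Let the $x_n$ be independent, with $v<\infty$, and put*

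$$u_{k,N}=\sup\Big(\{v^N\}\cup\{c>v^N:\ S_N(c)\le1/k,\ W_N(c)\le k\}\Big).$$

*Then $v=\lim_{k\to\infty}\lim_{N\to\infty}u_{k,N}$.*

**Proof.** Define $\lambda_{k,N}$ like $u_{k,N}$ but with only the condition on $S_N$, and $\mu_{k,N}$ with only the condition on $W_N$. By monotonicity in $c$,

$$u_{k,N}=\min(\lambda_{k,N},\mu_{k,N}).$$

The numbers $\lambda_{k,N}$ are nondecreasing in $N$. The numbers $\max(v',\mu_{k,N})$ are nonincreasing in $N$, and exceed $\mu_{k,N}$ by at most $v'-v^N$. Hence the limits $\lambda_k=\lim_N\lambda_{k,N}$ and $\mu_k=\lim_N\mu_{k,N}$ exist and are at least $v'$. As $k\to\infty$, $\lambda_k$ decreases to some $\lambda$ and $\mu_k$ increases to some $\mu$. The iterated limit therefore exists and equals $\min(\lambda,\mu)\ge v'$.

If $v'<c<v$, lemma 5(b) gives $\lambda_k\ge c$ for all $k$, and $\mu_k\ge c$ for large $k$. Thus $\min(\lambda,\mu)\ge v$.

Conversely, let $v'<c<\min(\lambda,\mu)$. Since $c<\lambda_k$ for every $k$, we have $S(c)=0$. Since $c<\mu_k$ for some $k$, we have $W(c)\le k$. Lemma 5(a) gives $c\le v$. ∎

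The lower bounds rest on the following estimate.

**Lemma 6.** *Let the $x_n$ be independent, with $x_n\ge-4^{n+1}$ and $E(x_n)\le-4^n$. Suppose that for infinitely many $N$,*

$$P[x_n\le-4^N\text{ for all }n>N]\ge\tfrac12 .\tag{14}$$

*Then $v\le-1$.*

**Proof.** The sequence is a supermartingale with $E(x_0)\le-1$. For $t\in C_0$, stopping it at $\min(t,N+1)$ gives

$$\int_{[t\le N]}x_t\le-1+4^{N+2}P[t>N].$$

The event in (14) is independent of $[t>N]$. So for $N$ satisfying (14),

$$4^NP[t>N]\le2\int_{[t>N]}x_t^-,$$

and the right side tends to 0. Hence $E(x_t)\le-1$. ∎

**Theorem 7.** *The least number of limits that suffices is two for independent sequences with $v<\infty$, and three for all independent sequences.*

**Proof.** Theorems 6 and 3 give the upper bounds. For the lower bounds take independent partitions $(B_n,J_n,O_n)$, $n\ge0$, of a probability space, with $P(B_n)=1/2$ and $P(J_n)=2^{-n-3}$. In each of the two families below, the filtration generated by the rewards does not depend on $z$.

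First let $x_n^z=-4^{n+1}$ on $B_n$. Off $B_n$, let $x_n^z=0$ if $z_n=0$, and $x_n^z=-4^n$ otherwise. If $z$ has infinitely many zeros, waiting for the reward 0 shows that $v=0$. Otherwise $v\le-1$ by lemma 6. The set of sequences with infinitely many zeros is a dense $\Pi_2$ set with dense complement, so by Baire's theorem it is not in $\Sigma_2$. By lemma 2, one limit does not suffice.

Next let $m_n(z)$ be the largest $k<n$ with $z_k<z_n$, or 0 if there is none, and put

$$x_n^z=\begin{cases}-4^{n+1}&\text{on }B_n,\\ 8^{n+1}&\text{on }J_n,\\ -4^{m_n(z)}&\text{on }O_n.\end{cases}$$

Then $x_n^z\ge-4^{n+1}$, $E((x_n^z)^+)=4^n$, and $E(x_n^z)\le-4^n$.

Suppose $z_n\to\infty$. There are infinitely many $N$ such that $z_n>z_N$ for all $n>N$: take the last place at which a tail of $z$ attains its minimum. For such $N$ we have $m_n\ge N$ for all $n>N$. Since $\sum P(J_n)=1/4$, condition (14) holds, and $v\le-1$.

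Suppose instead that $\liminf z_n=i<\infty$. Only finitely many $z_k$ are less than $i$, so $m_n$ has one and the same value $m$ for all large $n$ with $z_n=i$. Let $t$ be the first $n$ such that either $J_n$ occurs, or $m_n=m$ and $O_n$ occurs. Since $P(O_n)\ge3/8$, $t$ is a s.v. Also $x_t^z\ge-4^m$, and $P[t\ge n]\ge P(B_0\cap\dots\cap B_{n-1})=2^{-n}$. Hence

$$E((x_t^z)^+)=\sum_n4^nP[t\ge n]=\infty,$$

so $v=\infty$.

Thus $\{z:v(x^z)<0\}=\{z:z_n\to\infty\}$. This set is $\Pi_3$-complete, and in particular is not in $\Sigma_3$ [10, section 23.A]. By lemma 2, two limits do not suffice. ∎

For $z_n\to\infty$ the last example has $v<\infty=p$. So the exceptional event in the corollary of theorem 2 does occur, and theorem 6 covers problems for which the double limit in (4) gives the wrong answer.

**Remarks.** 1. The closest earlier results are theorems 7 and 9 and lemma 9 of [1], whose authors give D. Siegmund much of the credit for the triple limit theorem. Book accounts are in [2] and, for Markov chains, [3]. The earlier forms of (4) known to me assume $E(\sup x_n^+)<\infty$. The condition $p<\infty$ is strictly weaker and does not imply uniform integrability: it holds whenever the rewards are dominated by a nonnegative integrable supermartingale. It is a familiar hypothesis for nonnegative rewards [4], where a lower cutoff has no effect. In theorem 1, the use of martingale convergence to show $s<\infty$ comes from lemma 9 of [1]. The new step is the rule $\tau$, which collects the last term of (3) when that term does not tend to 0.

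2. The reduction of several stops to nested single stops goes back to Haggstrom [5]; see also [6]. Lemma 1 is a version of it, included for completeness. For $d\ge2$, our lower bounds use rewards that depend jointly on the stopping times. They are not asserted for special forms such as sums.

3. The least number of successive limits needed to solve a problem is studied under the name *solvability complexity index* in [7], where it is related to the arithmetical hierarchy. Lemmas 2 and 3 are standard descriptive set theory. Kaminski and Katoen [8] place expected outcomes and termination of probabilistic programs in the arithmetical hierarchy. They use a geometrically distributed index to express a universal quantifier, as we do in lemma 4. Maitra, Purves, and Sudderth [9] study the measurability of values of gambling and stopping problems with unbounded utilities. I know of no earlier determination of the number of limits needed for optimal stopping.

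4. Theorems 5 and 7 concern formulas that are valid throughout a class. For one fixed problem, a diagonal sequence can always be extracted from (1). Those theorems imply that no such sequence can be selected for all problems from finite horizon data.
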